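# Negligible but Not Thin: Separatrices of Full Box Dimension under Iterated Prior Hacking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prior hacking is the inverse of Jeffrey's update. For a strictly positive, invertible channel on $d$ alternatives and fixed full-support evidence, Aw, Wang and Sidajaya showed that iterating it sends almost every prior to a pure state, since the separatrices between the Bayes phases have measure zero. We determine how far this can be made quantitative. For every $d\ge4$ we construct such a channel and evidence for which the fraction of priors within $\varepsilon$ of two different phases is at least a negative power of $\log\cdots\log(1/\varepsilon)$, with $d-3$ logarithms. The separatrices then have the box dimension of the whole simplex. For $d\ge5$, at the cost of one logarithm, the evidence can be generated by an interior true state. An upper bound shows that $d-3$ logarithms is the worst possible. It also gives a power law in $\varepsilon$ for trits, and for almost every evidence in any dimension.

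## I. Introduction

An agent who hacks priors fixes a conclusion first, and then finds the prior from which Jeffrey's update would deliver it [1]. Aw, Wang and Sidajaya [2] studied what happens when this is repeated with a fixed channel and fixed evidence. Almost every prior *radicalizes*, meaning that it converges to a pure state. Priors with the same destination form a *Bayes phase*, and the phases are divided by *separatrices* of measure zero. Their proof covers the separatrices by countably many Lipschitz images of lower-dimensional manifolds. Their figures show curves for trits and surfaces for quarts.

It is tempting to conclude that a good approximation to an agent's prior almost always settles her destination. That depends on a different quantity, namely the measure of the priors lying within $\varepsilon$ of two phases. Such final state sensitivity was introduced by Grebogi, McDonald, Ott and Yorke [3]. For a piecewise smooth boundary this measure is of order $\varepsilon$. Does any comparable estimate hold for Bayes phases?

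There are reasons to expect one. Prior hacking increases a strictly convex divergence, it has finitely many fixed points, and all its trajectories converge [2]. Nevertheless, we show that already for quarts the measure can decay as slowly as a power of $1/\log(1/\varepsilon)$. Each further alternative permits exactly one more logarithm. The examples satisfy all the hypotheses of [2]. They rely on exact ties at some pure states, and we show that ties are necessary.

We know of no earlier estimate for neighborhoods of these separatrices. The closest phenomena come from mechanics. Singular sets of full dimension were found in nonhyperbolic chaotic scattering [4]. Finely structured basin boundaries without a chaotic invariant set occur in undriven dissipative systems [5, 6]. Our construction borrows two further ideas. One is to chain saddles so that each delay prolongs the next, as in lower bounds for gradient descent and learning dynamics [7, 8]. The other is the exponentially flat passage past a saddle-node, familiar from Dulac's problem [9]. Delays alone do not interleave basins, so the main task is to convert them into fine structure that occupies a large volume.

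Section II sets up the problem and classifies the pure states. Section III gives the example (Theorem 1) and the matching bound (Theorem 2), each with a sketch of its proof. Section IV discusses them and Section V concludes. Complete proofs are in Appendix A.

## II. Stability Properties of Pure States

Let $\varphi(y|x)$ be a $d\times d$ channel with input set $X$ and columns $\varphi_x$, where $d\ge3$. Call $(\varphi,q)$ *admissible* if $\varphi$ is strictly positive and invertible and the evidence $q$ has full support. Call it *truthful* if also $q=\varphi p$ for some $p$ in the interior of the input simplex $\Delta$. Jeffrey's update is

$$
[F\gamma](x)=\gamma(x)\,g_x(\gamma),\qquad g_x(\gamma)=\sum_y\frac{q(y)\varphi(y|x)}{[\varphi\gamma](y)}. \tag{1}
$$

By Sinkhorn's theorem [10], a positive matrix can be scaled to any prescribed positive marginals of equal total, with scaling factors unique up to a constant. Hence $F$ is a homeomorphism of $\Delta$ that preserves every face. Prior hacking is $H=F^{-1}$, and we write $\eta_n=H^n\gamma$.

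We use three facts about admissible pairs from [2, Theorems 2 and 4, Appendix A.2].

1. The divergence $\mathcal D(\gamma)=D_{\rm KL}(q\Vert\varphi\gamma)$ satisfies $\mathcal D(H\gamma)\ge\mathcal D(\gamma)$, with equality only at fixed points.
2. There are finitely many fixed points, and at most one is interior.
3. Every other interior prior converges under $H$ either to a pure state $\delta_x$ or to a non-pure boundary fixed point.

The priors converging to $\delta_x$ form the Bayes phase $\mathcal B_x$. Those converging to non-pure boundary points form $\mathcal P$, the union of the separatrices.

### A. Stable, Unstable and Marginal States

Near $\delta_h$, one hacking step divides the weight of $x$ by approximately

$$
A_{hx}=g_x(\delta_h)=\sum_y q(y)\frac{\varphi(y|x)}{\varphi(y|h)}.
$$

We call $\delta_h$ *stable*, *marginal* or *unstable* according as $\min_{x\ne h}A_{hx}$ is greater than, equal to or less than $1$. Lemma 2 in the appendix shows that only stable states have nonempty phases, and that the phases are open.

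### B. Uncertain Priors

Let $\mu$ be the uniform probability measure on $\Delta$. Using the $\ell^1$ distance, define

$$
\mathcal U_\varepsilon=\{\gamma\in\operatorname{int}\Delta:\ \text{the open }\varepsilon\text{-ball about }\gamma\text{ meets two different phases}\},
$$

and let $\mathcal P^\varepsilon$ be the $\varepsilon$-neighborhood of $\mathcal P$ in $\Delta$. The part of a ball inside $\operatorname{int}\Delta$ stays connected when one point is removed. Since the phases are open and disjoint, fact 3 gives

$$
\mathcal U_\varepsilon\subseteq\mathcal P^\varepsilon. \tag{2}
$$

We write $\log^{(j)}$ and $\exp^{(j)}$ for $j$-fold iterates, with $j=0$ meaning the identity.

## III. Thickness Properties of Separatrices

### A. How Many Priors Can Be Uncertain?

**Theorem 1.** *For every $d\ge4$ there are an admissible pair, with $d-2$ marginal states, and a constant $C$ such that for all sufficiently small $\varepsilon>0$,*

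$$
\mu(\mathcal U_\varepsilon)\ \ge\ \big(\log^{(d-3)}(1/\varepsilon)\big)^{-C}.
$$

*For every $d\ge5$ there is a truthful pair satisfying this bound with $d-4$ in place of $d-3$.*

*Proof.* We first build a triangle in which a marginal state $\delta_h$ empties into two stable states $\delta_a$ and $\delta_b$. A prior with $\gamma(b)\approx1/T$ waits about $T$ steps near $\delta_h$, nearly conserving $\gamma(a)/\gamma(b)^\lambda$ for some $\lambda>1$. For an interval of values of this ratio, both destinations are possible, depending on where the discrete steps fall as the agent leaves. The two phases therefore alternate in thin stripes.

We then place another marginal state in front. Waiting $T$ steps there makes the next wait exponential in $T$. Its column is tuned so that a fixed logarithmic volume of priors is delivered into the striped region. Each repetition makes the stripes exponentially finer, while the priors concerned keep measure polynomial in $1/T$. Appendix A.2 gives the full proof. ∎

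**Corollary 1.** *For every $d\ge4$ there is an admissible pair, and for every $d\ge5$ a truthful pair, whose separatrices have box dimension $d-1$.*

*Proof.* By (2) and Theorem 1, $\log\mu(\mathcal P^\varepsilon)/\log\varepsilon\to0$. This limit is the box codimension of $\mathcal P$. ∎

By contrast, the covering in [2, Appendix A.3] shows that the Hausdorff dimension of $\mathcal P$ is always at most $d-2$.

### B. Can It Be Any Worse?

**Theorem 2.** *Let an admissible pair have $k$ marginal states. There is $c>0$, depending on the pair, such that for all sufficiently small $\varepsilon>0$,*

$$
\mu(\mathcal P^\varepsilon)\le
\begin{cases}
\varepsilon^{c}, & k\le1,\\[2pt]
\big(\log^{(k-1)}(1/\varepsilon)\big)^{-c}, & k\ge2.
\end{cases}
$$

*Proof.* In logarithmic coordinates, a hacking step expands volume at a rate comparable to the agent's doubt $1-\max_x\gamma(x)$. The volume reachable in $n$ steps is only polynomial in $n$, so most agents accumulate only logarithmic doubt. Accumulated doubt also bounds how quickly nearby trajectories separate. It remains to bound the time needed to reach a stable state, and each marginal state costs at most one exponential. Appendix A.3 gives the full proof. ∎

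**Corollary 2.** *For every admissible pair with $d\ge3$ there is $c>0$ such that $\mu(\mathcal U_\varepsilon)\le(\log^{(d-3)}(1/\varepsilon))^{-c}$ for all sufficiently small $\varepsilon$.*

*Proof.* If there are fewer than two stable states, then $\mathcal U_\varepsilon$ is empty. Otherwise $k\le d-2$, and we apply (2) and Theorem 2. ∎

The first bound in Theorem 1 therefore has the optimal number of logarithms, in terms of both $d$ and $k$. Quarts are the smallest systems for which a power law can fail.

## IV. Discussion

### A. How Well Must a Prior Be Known?

Suppose an observer knows the channel and evidence exactly, but knows each prior only to within $\varepsilon$. She wants to be sure of the phase for all but a small fraction $\alpha$ of priors. For a trit, $O(\log(1/\alpha))$ digits suffice. For the quart in Theorem 1 she needs at least $\alpha^{-c}$ digits, and in dimension $d$ she can need $\exp^{(d-4)}(\alpha^{-c})$. Almost sure radicalization is thus compatible with a very high cost of prediction.

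### B. How Special Are the Examples?

For a fixed channel, each equation $A_{hx}=1$ defines a proper hyperplane of evidence distributions. Almost every $q$ therefore has $k=0$ and obeys a power law. The examples are exceptional in this sense, and they show that the hypotheses of [2] alone cannot yield such a law.

The uncertain priors we exhibit approach a vertex as $\varepsilon\to0$, but very slowly. All their coordinates exceed a negative power of the iterated logarithm in Theorem 1, so they lie much farther than $\varepsilon$ from the boundary.

## V. Conclusion

Over admissible pairs on $d\ge4$ alternatives, the slowest possible decay of the uncertain fraction is a negative power of the $(d-3)$-fold logarithm. We have not optimized that power. For truthful evidence and $d\ge5$, our bounds leave a gap of one logarithm, between $d-4$ and $d-3$. Closing it would show whether correct evidence offers any protection against this sensitivity.

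## Appendix A: Proofs

Positive constants $c,C$ may depend on $(\varphi,q)$ and may change between occurrences. The symbol $\asymp$ means equality up to such constant factors.

### A.1. Preliminary Estimates

#### Logarithmic coordinates

Identify an interior prior with $\log\gamma\in\mathbb R^d/\mathbb R\mathbf 1$. The norm is the largest entry minus the smallest, and $\operatorname{dist}$ is the resulting (Hilbert) metric. *Coordinates based at $h$* are $\theta_x=\log(\gamma(x)/\gamma(h))$ for $x\ne h$. Their Lebesgue measure $\operatorname{vol}$ does not depend on $h$, and

$$
d\mu=(d-1)!\prod_x\gamma(x)\;d\!\operatorname{vol}. \tag{A1}
$$

Define the *doubt* $\rho(\gamma)=1-\max_x\gamma(x)$. The functions $g_x$ are smooth and positive on the closed simplex, so $F$ and $H$ move points a bounded distance. Moving a distance $D$ changes each coordinate, and hence the doubt, by a factor of at most $e^D$.

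For fixed $h$, put $L_x(y)=\varphi(y|x)/\varphi(y|h)$. If $A_{hx}=1$, expanding (1) at $\delta_h$ gives

$$
\frac{g_x}{g_h}=1-\sum_{z\ne h}\operatorname{Cov}_q(L_x,L_z)\,\gamma(z)+O\big((1-\gamma(h))^2\big). \tag{A2}
$$

Also $\partial\mathcal D/\partial\gamma(x)=-g_x$, and $\mathcal D$ is strongly convex. Along the edge from $\delta_h$ to $\delta_z$, the difference $g_h-g_z$ therefore increases strictly, starting from $1-A_{hz}$.

**Lemma 1.** *In logarithmic coordinates, $DF$ has eigenvalues in $(0,1]$, and*

$$
\|DF^{\pm1}\|\le e^{C\rho},\qquad e^{-C\rho}\le\det DF\le e^{-c\rho}.
$$

*For each $h$,*

$$
\log\det DF=-\sum_{x\ne h}\frac{\operatorname{Var}_q(L_x)}{A_{hx}}\,\gamma(x)+O\big((1-\gamma(h))^2\big). \tag{A3}
$$

*The same holds within any face.*

*Proof.* Differentiating (1) gives $DF=\mathrm{Id}-P$, where

$$
P_{xx'}=\frac{K_{xx'}\gamma(x')}{g_x},\qquad K_{xx'}=\sum_y\frac{q(y)\varphi(y|x)\varphi(y|x')}{[\varphi\gamma](y)^2}.
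$$

The matrix $P$ is row-stochastic and smooth on the closed simplex. One of its columns has all entries at least $c$, so $\|P\|\le1-c$ on the quotient. At a vertex its rows coincide, so $\|P\|\le C\rho$. This proves the norm bounds and the lower bound on the determinant.

Since $K$ is positive definite, $P$ has nonnegative eigenvalues, of which exactly $|\operatorname{supp}\gamma|$ are positive. Its trace on the quotient, $\operatorname{tr}P-1$, is therefore positive away from the vertices. Near $\delta_h$,

$$
\operatorname{tr}P-1=\sum_{x\ne h}(P_{xx}-P_{hx})=\sum_{x\ne h}\frac{\operatorname{Var}_q(L_x)}{A_{hx}}\gamma(x)+O(\rho^2),
$$

and every variance is positive. This gives (A3). By compactness it also gives $\operatorname{tr}P-1\ge c\rho$, whence $\det DF\le e^{-c\rho}$. Only positivity and independence of the columns were used, so the proof applies to faces. ∎

In particular,

$$
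\operatorname{dist}(\xi,\xi')\le1\quad\Longrightarrow\quad \operatorname{dist}(F^{\pm1}\xi,F^{\pm1}\xi')\le e^{C\rho(\xi)}\operatorname{dist}(\xi,\xi'). \tag{A4}
$$

#### Time spent near a pure state

**Lemma 2.** *Let $U_h=\{\gamma\in\Delta:\gamma(h)>1-\rho_0\}$, with $\rho_0$ sufficiently small. If $\delta_h$ is stable, every point of $U_h$ converges to it under $H$. Otherwise, a point of $U_h$ whose coordinates are all at least $e^{-L}$, with $L\ge1$, leaves $U_h$ within $CL$ steps if $\delta_h$ is unstable, and within $e^{CL}$ steps if it is marginal.*

*Proof.* Recall that $\eta_{n+1}(x)=\eta_n(x)/g_x(\eta_{n+1})$. In the stable case, $g_x\ge1+c$ on $H(U_h)$ for all $x\neq h$, so these weights decay geometrically. In the unstable case, some $g_x\le1-c$ on $U_h$, so that weight grows geometrically.

In the marginal case, choose $z\ne h$ with $A_{hz}=1$. Let $\zeta$ be the total weight of the $x$ with $A_{hx}>1$. For some $\alpha>0$ and small $\rho_0$, these $x$ have $g_x\ge e^{3\alpha}$ on $U_h$, while $g_z\le e^{\alpha}$. So $\zeta/\eta_n(z)^2$ decays geometrically. After $CL$ steps, $\zeta/\rho^2$ stays below any prescribed constant for the rest of the visit. Convexity at $\gamma$ and strong convexity at $\delta_h$ then give

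$$
g_h(\gamma)-1\ \ge\ \mathcal D(\gamma)-\mathcal D(\delta_h)\ \ge\ c\rho^2-C\zeta\ \ge\ \tfrac c2\rho^2 .
$$

From then on, the doubt increases by at least $c\rho^2$ per step, starting from at least $e^{-CL}$. ∎

### A.2. Proof for Theorem 1

We construct the triangle and then add the remaining alternatives. After that, we trace uncertain priors backward using $F$, which preserves each phase.

#### A triangle whose exit depends on timing

Take four outputs, uniform evidence $q$, and the columns

$$
\varphi_h=\tfrac1{15}(6,3,2,4),\qquad \varphi_b=\tfrac1{15}(1,1,1,12),
$$

$$
\varphi_a=\varphi_b+\tfrac{\sigma}{15}(1,-2,1,0)+\tfrac{\nu}{15}(0,3,-1,-2).
$$

We choose a small $\sigma>0$ first, and a much smaller $\nu>0$ last. The three columns and $q$ are linearly independent at $\nu=0$, hence also for small $\nu$. Direct calculation gives

$$
A_{hb}=A_{ha}=1,\qquad A_{bh}=\tfrac{17}{6},\qquad A_{ba}=1+\tfrac{11}{24}\nu,
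$$

$$
\kappa:=\operatorname{Var}_q(L_b)=\tfrac{97}{72},\qquad \lambda:=\frac{\operatorname{Cov}_q(L_a,L_b)}{\kappa}=1+\frac{2\sigma-51\nu}{194}>1.
$$

For small parameters, $g_h>2$ on a fixed neighborhood of the edge $ab$. At $\nu=0$, Cauchy–Schwarz gives $A_{ab}>1/A_{ba}=1$, and $A_{ab}>1$ persists for small $\nu$. Thus $\delta_a$ and $\delta_b$ are stable in the triangle. We use coordinates based at $h$.

**Lemma 3.** *For suitable $\sigma,\nu$, the open triangle contains compact sets $K_a,K_b$, whose points radicalize to $\delta_a,\delta_b$ respectively, with the following property. Uniformly for $\xi\in K_a\cup K_b$,*

$$
\theta_b(F^n\xi)=-\log(\kappa n)+O(n^{-c}),\qquad(\theta_a-\lambda\theta_b)(F^n\xi)=I(\xi)+O(n^{-c}), \tag{A5}
$$

*for a function $I$ such that $I(K_a)\cap I(K_b)$ contains a compact interval $J$ of positive length.*

*Proof. Step 1: two orbits on the edge $hb$.* Parametrize this edge by $s=\gamma(b)$. On it, $F$ is an increasing homeomorphism, independent of $\sigma$ and $\nu$, with $F(s)<s$ for $0<s<1$. At $\nu=0$ we have

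$$
g_a/g_b=1+\sigma f(s).
$$

Here $f$ is rational, smooth on $[0,1]$ and independent of $\sigma$, with $f(0)=f(1)=0$. By (A2), $f'(0)=-1/72$, so $f$ is not constant.

Let $s_0$ maximize $|f|$, and put $s_i=F^i(s_0)$ for $i\in\mathbb Z$. There are finitely many maximizers, so we can choose $s_0'\in(s_1,s_0)$ whose two-sided orbit $(s_i')$ avoids them all. Since $f(s_i')\to0$ at both ends, $\sup_i|f(s_i')|<|f(s_0)|$. The two orbits interlace, so $\sum_i|f(s_i)-f(s_i')|<\infty$. Hence

$$
\Pi(\sigma)=\prod_{i\in\mathbb Z}\frac{1+\sigma f(s_i)}{1+\sigma f(s_i')}
$$

is holomorphic on the complex disc $|\sigma|<1/\sup_i|f(s_i')|$. It equals $1$ at the origin and vanishes at $-1/f(s_0)$, which lies in the disc. So it is not constant, and we may fix a small $\sigma>0$ with $\Pi(\sigma)\ne1$. (This is a multiplicative Poincaré–Melnikov sum. Showing that such sums are nontrivial by complex continuation is a classical idea; see [11].)

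*Step 2: the limit $I$.* Put $v=\gamma(b)/\gamma(h)$ and $w=\gamma(a)/\gamma(b)$. By (A2), while both are small, an $F$-orbit satisfies

$$
\frac1{v_{n+1}}=\frac1{v_n}+\kappa+O(v_n+w_n),\qquad
\log\frac{g_a}{g_b}=-(\lambda-1)\kappa v_n+O\big(v_n(v_n+w_n)\big),
$$

with $w_{n+1}=w_n\,g_a/g_b$. Both variables therefore decrease, with $v_n\asymp1/n$ and $w_n=O(n^{-c})$ for some $c\in(0,1)$. Substituting back gives $\kappa nv_n=1+O(n^{-c})$ and $\log(g_a/g_b)=-(\lambda-1)/n+O(n^{-1-c})$.

These estimates are uniform when $v_0$ lies in a given compact subset of $(0,\infty)$ and $w_0,\nu\ge0$ are small enough. Indeed, boundedly many steps along the edge bring such points into the region where the recurrences apply. Therefore

$$
\Phi(v_0,w_0,\nu)=\lim_{n\to\infty}\Big[\sum_{i<n}\log\frac{g_a}{g_b}(F^i\xi)+(\lambda-1)\log(\kappa n)\Big]
$$

is continuous, including at $w_0=\nu=0$. Moreover (A5) holds with $I=\log w_0+\Phi$.

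At $w_0=\nu=0$, the difference between the values of $\Phi$ at $s_{-N}$ and $s'_{-N}$ tends to $\log\Pi(\sigma)\neq0$ as $N\to\infty$. Ordering these two points suitably gives arbitrarily large odds $v^a,v^b$ with

$$
\Gamma:=\Phi(v^b,0,0)-\Phi(v^a,0,0)\ \ge\ \tfrac12|\log\Pi(\sigma)|. \tag{A6}
$$

*Step 3: the decision near the edge $ab$.* For small $\nu>0$, the difference $g_b-g_a$ has a unique zero $w_*$ on this edge, and $w_*\to0$ as $\nu\to0$. In the coordinate $\log w$, the hacking map $H_{ab}$ of the edge moves points away from $\log w_*$. Its displacement is bounded below outside any neighborhood of that point.

If $\gamma(h)$ is small, it at least halves at every hacking step. Along the hacking orbit,

$$
\log w_{n+1}=H_{ab}\big(\log w_n+O(2^{-n}\gamma(h))\big).
$$

The errors sum to at most $C_0\gamma(h)$, with $C_0$ independent of $\nu$. So $\gamma$ radicalizes to $\delta_a$ if $\log(w/w_*)>C_0\gamma(h)$, and to $\delta_b$ if $\log(w/w_*)<-C_0\gamma(h)$.

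*Step 4: the overlap.* Since $\gamma(h)\le1/v$, we can fix $v^a,v^b$ in (A6) so large that Step 3 applies with $C_0\gamma(h)<\Gamma/4$. Set

$$
K_a=\{v=v^a,\ \log(w/w_*)\in[\Gamma/4,\Gamma]\},\qquad
K_b=\{v=v^b,\ \log(w/w_*)\in[-\Gamma,-\Gamma/4]\}.
$$

These segments radicalize as required. Consider the continuous function $I-\log w_*-\Phi(v^a,0,0)$. As $\nu\to0$, its values at the endpoints of $K_a$ tend to $\Gamma/4$ and $\Gamma$. Its values at the endpoints of $K_b$ tend to $0$ and $3\Gamma/4$. For small $\nu>0$, both ranges contain $[\Gamma/3,2\Gamma/3]$. ∎

#### Adding alternatives

Split the fourth output into $d-3$ equal parts, in the columns and in $q$. This leaves every $g_x$ unchanged and gives $d$ outputs.

**Lemma 4.** *Suppose $q$ and the positive probability vectors $\varphi_x$, $x\in X'$, are linearly independent in $\mathbb R^d$. Let $m_x$ be real numbers. There are $t>0$ and a positive probability vector $\varphi_{x'}$, outside the span of the $\varphi_x$, such that*

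$$
A_{x'x}=e^{tm_x}\quad\text{and}\quad A_{xx'}>1\qquad(x\in X').
$$

*If $|X'|\le d-2$, the enlarged family of columns together with $q$ can be kept linearly independent.*

*Proof.* We seek $\varphi_{x'}=q/u$, with entrywise division and $u$ near $\mathbf 1$. Put

$$
\Psi(u)=\Big((\langle u,\varphi_x\rangle)_{x\in X'},\ \sum_y q(y)/u(y)\Big).
$$

We need $\Psi(u)=((e^{tm_x})_x,1)$. The derivative of $\Psi$ at $\mathbf 1$ has the independent rows $\varphi_x$ and $-q$. So $\Psi$ is a submersion near $\mathbf 1$, and for small $t$ there are solutions as close to $\mathbf 1$ as we wish. Then $q/u$ is near $q$, hence outside the span of the $\varphi_x$. Also $A_{xx'}$ is near $\sum_yq(y)^2/\varphi(y|x)>1$.

If $|X'|\le d-2$, the fiber of $\Psi$ through $\mathbf 1$ contains a curve $u(s)$ whose tangent $\dot u\ne0$ is orthogonal to $q$ and to every $\varphi_x$. Since

$$
\langle\dot u,\,q/u(s)\rangle=-s\sum_yq(y)\dot u(y)^2+O(s^2),
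$$

the vector $q/u(s)$ lies outside their span for small $s\ne0$. Fix such an $s$, and solve for small $t$ near $u(s)$. ∎

We need one more local quantity. Suppose $A_{hz}=1$ for two inputs $h\ne z$. Put $v=\gamma(z)/\gamma(h)$ and $\zeta=\sum_{x\ne h,z}\gamma(x)/\gamma(h)$. By (A2), $\log(g_z/g_h)=-\operatorname{Var}_q(L_z)\,v+O(v^2+\zeta)$. So there are numbers $\beta_x$, depending only on $q$ and the columns $h,z,x$, such that

$$
\log\frac{g_x}{g_h}=\log A_{hx}-\beta_x\log\frac{g_z}{g_h}+O(v^2+\zeta). \tag{A7}
$$

Now rename the triangle's marginal input $x_1$, and write $X_j=\{a,b,x_1,\dots,x_j\}$. We define inputs $x_j$ and positive exponents $m^j_x$, for $x\in X_{j-1}$, starting from $m^1_b=1$ and $m^1_a=\lambda$. Given stage $j$, Lemma 4 provides $x_{j+1}$ and $t_j>0$ with

$$
A_{x_{j+1}x_j}=1,\qquad A_{x_{j+1}x}=e^{t_jm^j_x}\quad(x\in X_{j-1}). \tag{A8}
$$

Take $\beta_x$ from (A7) for $(h,z)=(x_{j+1},x_j)$, and set

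$$
m^{j+1}_{x_j}=1,\qquad m^{j+1}_x=M_jm^j_x-\beta_x\quad(x\in X_{j-1}), \tag{A9}
$$

with $M_j>0$ large enough to make these positive.

For the first claim of the theorem, continue up to $x_k$ with $k=d-2$. For the truthful claim, stop at $k=d-3$, keeping the columns and $q$ independent. Then add the last column

$$
\varphi_\circ=\frac{q-s\sum_{x\in X_k}\varphi_x}{1-(d-1)s}
$$

with $s>0$ small. This column is near $q$, so it is positive and independent of the others, and $A_{x\circ}>1$ for all $x\in X_k$. It makes $q=\varphi p$ with $p$ interior.

In both cases the pair is admissible, and $\delta_a,\delta_b$ are stable. Each $\delta_{x_j}$ is marginal. Its only ties are with $x_{j-1}$ when $j\ge2$, and with $a,b$ when $j=1$. The channel is fixed from now on.

#### Tracing one wait backward

**Lemma 5.** *Suppose $A_{hz}=1$ and $A_{hx}>1$ for all $x\ne h,z$, and use coordinates based at $h$. For every $R$ there is $W$ with the following property. Let $n\ge2$, let $\omega_x\le-W$ for $x\neq h,z$, and let $\xi$ lie in the convex set*

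$$
|\theta_z|\le R,\qquad|\theta_x-\omega_x+n\log A_{hx}+\beta_x\log n|\le R\quad(x\ne h,z). \tag{A10}
$$

*Then, with constants independent of $n,\omega,\xi$,*

$$
\theta_z(F^i\xi)=-\log(i+1)+O(1)\quad(0\le i\le n),\qquad\theta_x(F^n\xi)=\omega_x+O(1),
$$

$$
\det DF^n(\xi)\asymp1/n,\qquad\|DF^n(\xi)\|\le n^C.
$$

*Proof.* Fix $1<\Lambda<\min_{x\neq h,z}A_{hx}$. Write $v_i,\zeta_i$ for the values of $v,\zeta$ at $F^i\xi$. We show by induction that $\zeta_i\le\Lambda^{i-n}$ for $i\le n$. Assume this at all times before $i$.

Let $\bar v_l$ be the orbit of $v_0$ on the edge $hz$. It decreases to $0$, and $1/\bar v_{l+1}-1/\bar v_l\to\operatorname{Var}_q(L_z)$. So $\bar v_l\asymp1/(l+1)$. By Lemma 1, the edge map is $1$-Lipschitz in $\log v$, and the true step differs from it by $O(\zeta_l)$. These errors have a bounded sum, so $v_l\asymp1/(l+1)$ for $l\le i$.

Since $v_{l+1}/v_l=g_z/g_h$, summing (A7) gives

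$$
\theta_x(F^i\xi)=\omega_x-(n-i)\log A_{hx}+\beta_x\log\frac{i+1}{n+1}+O(1).
$$

The error does not depend on $W$. As $(n+1)/(i+1)\le n-i+1$, we get $\zeta_i\le Ce^{-W}\Lambda^{i-n}$. For large $W$ this closes the induction and proves the coordinate estimates.

By (A2) and (A3), $\log\det DF=\log(g_z/g_h)+O(v^2+\zeta)$. Summing gives $\det DF^n\asymp v_n/v_0\asymp1/n$. Finally, the doubts along the orbit sum to $O(\log n)$, so Lemma 1 bounds the norm. ∎

#### Uncertain priors fill a fixed volume

Call an interior prior *$r$-uncertain* if it is within Hilbert distance $r$ of both $\mathcal B_a$ and $\mathcal B_b$. Given constants $R_j,W_j>0$, a *$(j,T)$-box* is a set $\{|\theta_x-\omega_x|\le R_j\text{ for all }x\neq x_j\}$, in coordinates based at $x_j$, whose center satisfies

$$
\omega_x=-m^j_x\log T\quad(x\in X_{j-1}),\qquad\omega_x\le-W_j\quad(x\notin X_j).
$$

**Lemma 6.** *For $1\le j\le k$ there are $R_j,W_j,c_j>0$ such that, for all large $T$, the $r_j(T)$-uncertain priors in every $(j,T)$-box have volume at least $c_j$. Here $r_1(T)=T^{-c_1}$, and $r_j(T)=1/\exp^{(j-1)}(c_jT)$ for $j\ge2$.*

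*Proof. The case $j=1$.* Write $h=x_1$, and fix $1<\Lambda<\min_{x\notin X_1}A_{hx}$. We first claim that, for a large constant $M_0$, every $\gamma$ with

$$
|\theta_b+\log T|\le1,\qquad\theta_a-\lambda\theta_b\in J,\qquad\theta_x\le-M_0\log T\quad(x\notin X_1) \tag{A11}
$$

is $O(T^{-c})$-uncertain.

Put $n=\lfloor e^{-\theta_b(\gamma)}/\kappa\rfloor\asymp T$, and choose $\xi\in K_a$ with $I(\xi)=(\theta_a-\lambda\theta_b)(\gamma)$. For $0\le i\le n$, define an interior prior $\xi_i$ as follows. Its coordinates $\theta_a,\theta_b$ are those of $F^i\xi$, and

$$
\theta_x(\xi_i)=\theta_x(\gamma)-\sum_{l=i}^{n-1}\log\frac{g_x}{g_h}(F^l\xi)\qquad(x\notin X_1).
$$

By (A5), $\operatorname{dist}(\xi_n,\gamma)=O(T^{-c})$. All but boundedly many summands exceed $\log\Lambda$. So $\xi_i$ has weight $O(T^{-M_0}\Lambda^{i-n})$ outside the triangle, and $\operatorname{dist}(F\xi_i,\xi_{i+1})$ obeys the same bound. Also $\sum_i\rho(\xi_i)=O(\log T)$.

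Induction with (A4) now gives $\operatorname{dist}(F^i\xi_0,\xi_i)\le T^{C_1-M_0}$, where $C_1$ is independent of $M_0$ and we take $M_0=C_1+1$. The basin of $\delta_a$ in the closed simplex is open and contains the compact set $K_a$. Hence $\xi_0\in\mathcal B_a$ for large $T$, and $F^n\xi_0$ is a point of $\mathcal B_a$ within $O(T^{-c})$ of $\gamma$. The same argument applies to $K_b$, which proves the claim.

Now let $\omega$ be the center of a $(1,T)$-box, and put $n'=\lceil(M_0\log T+1)/\log\Lambda\rceil$. Let $E$ be defined by the first two conditions of (A11), together with

$$
|\theta_x-\omega_x+n'\log A_{hx}|\le1\qquad(x\notin X_1).
$$

Its volume is a positive constant, and its points satisfy (A11).

One step of $F$ adds $\log A_{hx}+O(1-\gamma(h))$ to each $\theta_x$. Consider an orbit starting within distance $1$ of $E$. As long as its accumulated errors are at most $1$, its weight outside $h$ at time $i\le n'$ is $O(1/T+e^{-W_1}\Lambda^{i-n'})$. The sum of these weights is as small as we like when $T$ and $W_1$ are large. So the errors stay below $1$ for all $n'$ steps.

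By Lemma 1, $F^{n'}$ has bounded derivative and determinant bounded below on this neighborhood of $E$. Thus $F^{n'}E$ has volume at least $c$ and consists of $O(T^{-c})$-uncertain priors. Since $A_{ha}=A_{hb}=1$, it lies in the given box for a suitable constant $R_1$.

*From $j$ to $j+1$.* Write $h=x_{j+1}$ and $z=x_j$. Let $\omega$ be the center of a $(j+1,T)$-box. For each integer $n\in[T,2T]$, put $T_n=T^{M_j}e^{t_jn}$. Consider the $(j,T_n)$-box whose free center coordinates are

$$
\omega'_h=-W_j,\qquad\omega'_x=\omega_x-n\log A_{hx}-\beta_x\log n\quad(x\notin X_{j+1}).
$$

These are at most $-W_j$ for large $T$. For $x\in X_{j-1}$, equations (A8) and (A9) give

$$
\omega'_x=-m^j_x\log T_n=\omega_x-n\log A_{hx}-\beta_x\log T.
$$

On this box, changing the base from $z$ to $h$ shifts the other coordinates by a bounded amount. So the box and its $1$-neighborhood satisfy (A10), with $R$ independent of $T,n,\omega$. Take $W_{j+1}$ to be the $W$ of Lemma 5. Its hypothesis also holds for $x\in X_{j-1}$ when $T$ is large, because $m^{j+1}_x>0$.

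Let $E_n$ be the set of $r_j(T_n)$-uncertain priors in this box. By Lemma 5 and the inductive hypothesis, $F^nE_n$ has volume at least $c/T$. It lies in the given $(j+1,T)$-box for a suitable constant $R_{j+1}$. Its points are uncertain at distance

$$
(2T)^C\,r_j(e^{t_jT})\le r_{j+1}(T),
$$

provided $c_{j+1}$ is small and $T$ is large.

These images overlap only boundedly. Indeed, suppose $F^n\xi=F^{\tilde n}\tilde\xi$, with $\xi\in E_n$, $\tilde\xi\in E_{\tilde n}$ and $n<\tilde n$. Then $\xi=F^{\tilde n-n}\tilde\xi$, so Lemma 5 gives $\theta_z(\xi)=-\log(\tilde n-n+1)+O(1)$. Since $|\theta_z(\xi)|\le R$, we get $\tilde n-n\le C$. The union of the images over $n\in[T,2T]$ therefore has volume bounded below. ∎

#### Completing the argument

Take the $(k,T)$-box, with $\omega_\circ=-W_k$ in the truthful case. On it, $\prod_x\gamma(x)\ge T^{-C}$. By (A1) and Lemma 6, the $r_k(T)$-uncertain priors have $\mu$-measure at least $cT^{-C}$.

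Hilbert distance at most $r\le1$ implies $\ell^1$ distance at most $2r$. Since $k\ge2$, choosing $T$ to be a large constant multiple of $\log^{(k-1)}(1/\varepsilon)$ puts all these priors in $\mathcal U_\varepsilon$. The choices $k=d-2$ and $k=d-3$ give the two claims. ∎

### A.3. Proof for Theorem 2

#### Most priors accumulate little doubt

For $\ell\ge1$ and a large constant $C_2$, let $G_\ell$ be the set of priors such that

$$
\min_x\gamma(x)\ge e^{-\ell},\qquad\sum_{i=1}^n\rho(\eta_i)\le C_2(\ell+\log n)\quad\text{for all }n\ge1. \tag{A12}
$$

The first condition fails on a set of measure at most $Ce^{-\ell}$. Let $E$ be the set where the first condition holds and the second fails for a given $n$. Then $H^nE$ lies in a Hilbert ball of radius $C(\ell+n)$. By Lemma 1, the injective map $H^n$ has Jacobian at least $e^{cC_2(\ell+\log n)}$ on $E$. Thus

$$
\operatorname{vol}(E)\le C(\ell+n)^{d-1}e^{-cC_2\ell}n^{-cC_2}.
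$$

Choose $C_2$ with $cC_2\ge d+2$. Summing over $n$ and using (A1) gives

$$
\mu(\Delta\setminus G_\ell)\le Ce^{-\ell}. \tag{A13}
$$

#### A pure state, once left, is not revisited

Choose $\rho_0$ in Lemma 2 so that $\delta_h$ is the only fixed point in the closure of $U_h$. A step that exits $U_h$ starts in the compact set $\{\rho_0/C\le1-\gamma(h)\le\rho_0\}$. This set has no fixed point, so the step increases $\mathcal D$ by at least some $c_0>0$.

Let $V_h=\{\gamma:\gamma(h)>1-\rho_1\}$. Take $\rho_1<\rho_0/e$ so small that $\mathcal D$ varies by less than $c_0$ on each $V_h$. Since $\mathcal D$ never decreases, an orbit that enters $V_h$ and then leaves $U_h$ cannot return to $V_h$.

#### Reaching a stable state

Let $\gamma\in G_\ell$. Outside $\bigcup_hV_h$ the doubt is at least $\rho_1$. By (A12), from any time $n$ the orbit therefore reaches some $V_h$ by time $C(\ell+n)$.

If the orbit is in $V_h$ at time $n$, its coordinates are at least $e^{-C(\ell+n)}$. By Lemma 2, it leaves $U_h$ by time $C(\ell+n)$ if $\delta_h$ is unstable, and by time $e^{C(\ell+n)}$ if $\delta_h$ is marginal. Each state causes at most one such delay. Composing these bounds, of which at most $k$ are exponential, shows that the orbit is in $V_h$ for a stable $\delta_h$ at some time

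$$
1\le N\le\exp^{(k)}(C\ell).
$$

#### Nearby priors follow

By (A4), (A12) and induction, any $\gamma'$ within Hilbert distance $r=e^{-C(\ell+\log N)}$ of $\gamma$ stays within distance $1$ of its orbit up to time $N$. Hence $H^N\gamma'\in U_h$, and $\gamma'\in\mathcal B_h$. This Hilbert ball contains the $\ell^1$ ball of radius $e^{-\ell}r/4$.

Put $k'=\max(k,1)$. That radius is at least $1/\exp^{(k')}(C_3\ell)$ for some constant $C_3$. Taking $\ell=\log^{(k')}(1/\varepsilon)/C_3$, we find that $G_\ell$ is disjoint from $\mathcal P^\varepsilon$. By (A13),

$$
\mu(\mathcal P^\varepsilon)\le Ce^{-\ell}=C\big(\log^{(k'-1)}(1/\varepsilon)\big)^{-1/C_3}.
$$

For small $\varepsilon$, reducing the exponent absorbs the leading constant. ∎
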